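\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}
\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}
\newcommand{\cU}{\mathcal U}\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ab}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\cb}{\mathbf c}
\newcommand{\eb}{\mathbf e}\newcommand{\gb}{\mathbf g}\newcommand{\hb}{\mathbf h}
\newcommand{\nb}{\mathbf n}\newcommand{\pb}{\mathbf p}\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}\newcommand{\wb}{\mathbf w}\newcommand{\xb}{\mathbf x}
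\newcommand{\yb}{\mathbf y}\newcommand{\zb}{\mathbf z}\newcommand{\zero}{\mathbf 0}
\newcommand{\Db}{\mathbf D}\newcommand{\Eb}{\mathbf E}\newcommand{\Gb}{\mathbf G}
\newcommand{\Hb}{\mathbf H}\newcommand{\Ib}{\mathbf I}\newcommand{\Mb}{\mathbf M}
\newcommand{\Pb}{\mathbf P}\newcommand{\Wb}{\mathbf W}\newcommand{\Zb}{\mathbf Z}
\newcommand{\bphi}{\bm\phi}\newcommand{\bpsi}{\bm\psi}\newcommand{\btheta}{\bm\theta}
\newcommand{\bTheta}{\bm\Theta}\newcommand{\bSigma}{\bm\Sigma}\newcommand{\bPhi}{\bm\Phi}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Regret Bounds for Batched Neural Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BatchNeuralUCB is a contextual bandit algorithm that retrains a deep ReLU network only between batches. Its regret bounds, due to Gu, Karbasi, Khosravi, Mirrokni and Zhou, rest on the long analysis of NeuralUCB and on the perturbation theory of deep networks. We give a short proof that imports only the convergence of the tangent kernel at initialization and the self-normalized martingale inequality. One linear recursion, written in the algorithm's own covariance matrix, controls both training and estimation. One determinant inequality handles both batch schemes. The fixed batch bound is recovered in full. The adaptive bound is recovered after a correction to the normalization of the kernel, which we show to be necessary.
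\end{abstract}

\section{Introduction}

A contextual bandit learner repeatedly chooses among $K$ feature vectors and sees a noisy reward for its choice. NeuralUCB \citep{zhou} fits a wide network to these rewards and builds an exploration bonus from the network's gradients. \citet{gu} showed that the network need not be refitted in each of the $T$ rounds. With $B$ equal batches their algorithm has regret $\tilde O(\tilde d\sqrt T+\tilde dT/B)$, where $\tilde d$ is an effective dimension. With adaptive batches, $\tilde O(\tilde d)$ updates give regret $\tilde O(\tilde d\sqrt T)$.

Most of the work in their proof lies in one imported statement, Lemma 5.3 of \citet{zhou}. Its proof runs a second learner whose features are frozen at initialization. It compares the two gradient descent trajectories, the two covariance matrices and their determinants, and then transfers a confidence set from one learner to the other. These comparisons use the perturbation bounds of \citet{als} and \citet{cao}. Batching requires a further comparison, between the widths used by the algorithm and the fully sequential ones.

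This paper analyzes the algorithm directly, in three steps.
\begin{itemize}
\item \textbf{Training and estimation (Lemma \ref{lem:conf}).} The gradients stored by the algorithm are predictable, so the martingale inequality applies to its own covariance matrix $\Zb$. Up to a small error, gradient descent is a linear contraction with the same $\Zb$. Solving this recursion keeps the iterates near initialization and gives the confidence bound. No second trajectory, second covariance matrix or decrease of the loss is needed.
\item \textbf{Batching (Lemma \ref{lem:batch}).} The inequality $1+\tr\Mb\le\det(\Ib+\Mb)$ sums the widths of a batch in one step. It replaces both the elliptical potential lemma and the comparison with sequential widths.
\item \textbf{Stability of gradients (Lemma \ref{lem:stable}).} The only perturbation bound that we need is proved in about a page from one estimate on submatrices, with width polynomial in the depth.
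\end{itemize}
Like \citet{gu}, we leave the polynomial for the width unspecified, and we do not optimize its degree. Remarks \ref{rem:tuning} and \ref{rem:adaptive} match our statements to theirs and record the corrections that the printed statements require.

\textbf{Notations} The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\vb\|_{\Mb}^2=\vb^\top\Mb\vb$. A vector is $s$-sparse if at most $s$ of its entries are nonzero. The notation $\tilde O$ suppresses factors polylogarithmic in $T,K,L,\lambda,1/\lambda,1/\delta$.

\section{Related Work}

\paragraph{Batched Bandits.} Updating when a determinant has grown by a fixed factor is the rule of \citet{ay}. Counting the batches in which the determinant grows a lot is the argument of \citet{gu}, and we keep it. The trace--determinant inequality is standard, and related devices have been used for batches before. \citet{han} sum widths batch by batch through traces, and \citet{cal} control a batch by the sum of its frozen variances.

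\paragraph{Bandits with Function Approximation.} \citet{zhang} carry the NeuralUCB analysis over to Thompson sampling. \citet{kk} and \citet{salgia} obtain better rates for other algorithms, whose bonuses use gradients at initialization, by comparing the network with kernel regression. The latter paper also allows batches. We take the interpolating parameter $\ub^*$ and the passage from $\log\det\Zb$ to the kernel from \citet{zhou}. \citet{xu} apply the martingale inequality to changing last-layer features. That early stopping acts like a ridge penalty is well known \citep{ali}. Our proof of Lemma \ref{lem:stable} condenses the method of \citet{als}, which is to count sign changes and test products of layers on sparse vectors.

\section{Problem Setting}

\paragraph{Model.} The contexts $\xb_{t,a}\in\RR^d$, for $t\le T$ and $a\le K$, are fixed in advance. We also list them as $\xb^1,\dots,\xb^{TK}$. In round $t$ the learner picks one of $\xb_{t,1},\dots,\xb_{t,K}$, which we call $\xb_t$.

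\paragraph{Reward.} The reward is $r_t=h(\xb_t)+\xi_t$, with $h$ unknown and valued in $[0,1]$. Given the initialization and the past, $\xi_t$ is centered and $\nu$-sub-Gaussian.

\paragraph{Goal.} We bound $R_T=\sum_{t\le T}\big(\max_a h(\xb_{t,a})-h(\xb_t)\big)$. Each term is at most $1$.

\paragraph{Reward Estimation.} The network has depth $L\ge2$, even hidden width $m$ and activation $\sigma(z)=\max\{z,0\}$:
\[
f(\xb;\btheta)=\sqrt m\,\Wb_L\sigma\big(\Wb_{L-1}\cdots\sigma(\Wb_1\xb)\big).
\]
The vector $\btheta$ collects all weights. The gradient $\gb=\nabla_{\btheta}f$ is computed with $\sigma'(0)=0$.

\paragraph{Batch Setting.} Batch $b=0,1,\dots$ consists of the rounds $t_b\le t<t_{b+1}$, with $t_0=1$. Its rewards are revealed when it ends.

\section{Algorithms}

We recall BatchNeuralUCB. At the start of batch $b$, it obtains $\btheta_b$ by $J$ steps of gradient descent with step size $\eta$, started at the random initialization $\btheta_0$, on the loss
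\[
\frac12\sum_{\tau<t_b}\big(f(\xb_\tau;\btheta)-r_\tau\big)^2+\frac{m\lambda}2\|\btheta-\btheta_0\|^2 .
\]
For $b=0$ this returns $\btheta_0$. In round $t$ of the batch it plays a context maximizing
\[
f(\xb;\btheta_b)+\beta_{t_b}\|\gb(\xb;\btheta_b)/\sqrt m\|_{\Zb_{t_b}^{-1}}
\]
and stores $\bpsi_t=\gb(\xb_t;\btheta_b)/\sqrt m$. Here and below,
\[
\Zb_t=\lambda\Ib+\sum_{\tau<t}\bpsi_\tau\bpsi_\tau^\top,\qquad \gamma_t=\log\frac{\det\Zb_t}{\det\lambda\Ib}.
\]

\subsection{Fixed Batch Size Scheme}
A new batch opens every $\lfloor T/B\rfloor$ rounds, where $1\le B\le T$.

\subsection{Adaptive Batch Size Scheme}
For $b<B$, batch $b+1$ opens at the first $t>t_b$ with $\det\Zb_t>q\det\Zb_{t_b}$. Batch $B$, if it is reached, lasts until the end. Thus the policy is updated at most $B$ times.

\section{Main Results}

The bounds are stated in terms of the neural tangent kernel \citep{jacot}.

\begin{definition}
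Set $\bTheta^{(1)}_{ij}=\bSigma^{(1)}_{ij}=\la\xb^i,\xb^j\ra$. With $\zb\sim N(\zero,\bSigma^{(l)})$, let
\[
\bSigma^{(l+1)}_{ij}=2\EE[\sigma(z_i)\sigma(z_j)],\qquad
\bTheta^{(l+1)}_{ij}=2\bTheta^{(l)}_{ij}\EE[\sigma'(z_i)\sigma'(z_j)]+\bSigma^{(l+1)}_{ij}.
\]
Put $\bTheta=\bTheta^{(L)}$, $\Hb=(\bTheta+\bSigma^{(L)})/2$ and $\hb=(h(\xb^i))_{i\le TK}$. The effective dimensions of $\Hb$ and $\bTheta$ are
\[
\tilde d=\frac{\log\det(\Ib+\Hb/\lambda)}{\log(1+TK/\lambda)},\qquad
\hat d=\frac{\log\det(\Ib+\bTheta/\lambda)}{\log(1+TK/\lambda)}.
\]
\end{definition}

The quantities $\Hb$ and $\tilde d$, and the two assumptions below, are those of \citet{gu}.

\begin{assumption}\label{ass:kernel}
$\Hb\succeq\lambda_0\Ib$ for some $\lambda_0>0$.
\end{assumption}

\begin{assumption}\label{ass:init}
Each context has the form $(\bar\xb,\bar\xb)/\sqrt2$ with $\|\bar\xb\|=1$. Initially $\Wb_l=\diag(\bar\Wb_l,\bar\Wb_l)$ for $l<L$ and $\Wb_L=(\wb^\top,-\wb^\top)$. The entries of the $\bar\Wb_l$ are $N(0,4/m)$, those of $\wb$ are $N(0,2/m)$, and all are independent.
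\end{assumption}

\begin{remark}\label{rem:basic}
By symmetry $f(\xb^i;\btheta_0)=0$. The recursion gives $\bTheta_{ii}=L$ and, by the Schur product theorem, $\zero\preceq\bSigma^{(L)}\preceq\bTheta$. Hence $\Hb\preceq\bTheta\preceq2\Hb$. Together with $\tr\Hb\ge TK$, this gives $1\le\tilde d\le\hat d\le2\tilde d$.
\end{remark}

We begin with fixed batches.

\begin{theorem}\label{thm:fixed}
Let Assumptions \ref{ass:kernel} and \ref{ass:init} hold. Let $0<\delta\le1/2$, $S\ge\sqrt{2\hb^\top\Hb^{-1}\hb}$, $\lambda\ge S^{-2}$ and $m\ge\mathrm{poly}(T,L,K,\lambda^{-1},\lambda_0^{-1},\log(1/\delta))$. Take $\eta=(mTL+m\lambda)^{-1}$, $J\ge TL/\lambda$ and $3\rho_t\le\beta_t\le C\rho_t$, where $C$ is an absolute constant and
\[
\rho_t=\nu\sqrt{\gamma_t+2\log(3/\delta)}+\sqrt\lambda S .
\]
With probability at least $1-\delta$, the fixed batch size scheme satisfies
\[
R_T=\tilde O\Big(\big(\nu\tilde d+\sqrt{\lambda\tilde d}\,S\big)\sqrt T+\tilde dT/B\Big).
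\]
\end{theorem}

\begin{remark}\label{rem:tuning}
The tuning of \citet{gu} is covered, with their constants set to $C_1=5$ and $C_2=C_3=1$. Put $y=\lambda/(TL)$ and $\Lambda=\sqrt T(\lambda+TL)/(\lambda S)$. Their choice is $J=\lceil2y^{-1}\log\Lambda\rceil$, printed with the sign of the logarithm reversed, and
\[
\beta_t=5\big(\nu\sqrt{\gamma_t-2\log\delta}+\sqrt\lambda S+\omega_t\big),\qquad
\omega_t=(\lambda+tL)(1+y)^{-J/2}\sqrt{t/\lambda}.
\]
Suppose $1/2\le\log\Lambda\le2/y$. Then $J\ge TL/\lambda$, and $\log(1+y)\ge y-y^2/2$ gives $\omega_t\le\sqrt\lambda S\Lambda^{y/2}\le e\sqrt\lambda S$. So $3\rho_t\le\beta_t\le20\rho_t$. Outside this range, every policy obeys the bounds of both theorems. If $\log\Lambda<1/2$, then $\sqrt\lambda S\ge T$. If $\log\Lambda>2/y$, then $h(\xb^i)^2\le\Hb_{ii}\hb^\top\Hb^{-1}\hb\le LS^2$ gives $R_T\le TS\sqrt L\le\sqrt\lambda S\sqrt{T\log\Lambda}$, and $\Lambda\le(\lambda+TL)\sqrt{T/\lambda}$.
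\end{remark}

The second theorem concerns adaptive batches.

\begin{theorem}\label{thm:adaptive}
Under the conditions of Theorem \ref{thm:fixed}, with probability at least $1-\delta$, the adaptive batch size scheme satisfies
\[
R_T=\tilde O\Big(\sqrt{\max\{q,(1+TK/\lambda)^{\hat d}/q^B\}}\,\big(\nu\tilde d+\sqrt{\lambda\tilde d}\,S\big)\sqrt T\Big).
\]
\end{theorem}

\begin{remark}\label{rem:adaptive}
Two points differ from the printed version. First, we allow $B$ updates, as the proof in \citet{gu} does. Their pseudocode allows $B-1$, and for it $q^B$ should read $q^{B-1}$.

Second, their exponent is $\tilde d$, because they take $\Hb$ to be the tangent kernel of the network. Under Assumption \ref{ass:init} that kernel is $\bTheta$, and Appendix \ref{app} shows that the bound with exponent $\tilde d$ is false. It holds exactly as printed if $\wb$ has variance $1/m$. That change halves the contribution of the hidden layers to the Gram matrix of the gradients. It preserves the contribution of the output layer, which is the Gram matrix of the last activations. Each entry of the latter is within $\eps$ of $\bSigma^{(L)}$ with probability $1-\delta$ once $m\ge\mathrm{poly}(L,1/\eps,\log(1/\delta))$ \citep[Theorem 3]{dfs}. The tangent kernel is then $\Hb$, and our proof applies with $\Hb$ in place of $\bTheta$.
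\end{remark}

\section{Proof of the Main Results}

We use the coordinate $\ub=\sqrt m(\btheta-\btheta_0)$ and write
\[
F_\xb(\ub)=f(\xb;\btheta),\qquad \bphi_\xb(\ub)=\nabla F_\xb(\ub)=\gb(\xb;\btheta)/\sqrt m .
\]
Training becomes gradient descent from $\zero$ on $\frac12\sum_\tau(F_{\xb_\tau}(\ub)-r_\tau)^2+\frac\lambda2\|\ub\|^2$, with step size $\alpha=1/(\lambda+TL)$. Its output in batch $b$ is denoted by $\ub_b$.

\subsection{Proof of Theorem \ref{thm:fixed}}

The first two lemmas are the results that we import.

\begin{lemma}[Theorem 1, \citealp{ay}]\label{lem:ay}
Let $\bpsi_t$ be predictable vectors and $\xi_t$ adapted, conditionally centered $\nu$-sub-Gaussian variables. Put $\nb_t=\sum_{\tau<t}\xi_\tau\bpsi_\tau$. With probability at least $1-\delta$, every $t$ satisfies $\|\nb_t\|_{\Zb_t^{-1}}\le\nu\sqrt{\gamma_t+2\log(1/\delta)}$.
\end{lemma}

\begin{lemma}[Theorem 3.1, \citealp{arora}]\label{lem:arora}
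Let $\bar f(\bar\xb)=\Gb_L\sqrt{2/n}\,\sigma(\Gb_{L-1}\cdots\sqrt{2/n}\,\sigma(\Gb_1\bar\xb))$ have independent $N(0,1)$ weights and hidden width $n\ge\mathrm{poly}(L,1/\eps,\log(1/\delta))$. For fixed unit inputs $\bar\xb^i,\bar\xb^j$, with probability at least $1-\delta$,
\[
\big|\la\nabla_{\Gb}\bar f(\bar\xb^i),\nabla_{\Gb}\bar f(\bar\xb^j)\ra-\bTheta_{ij}\big|\le\eps .
\]
\end{lemma}

To apply this, take $n=m/2$, $\bar\Wb_l=\sqrt{2/n}\,\Gb_l$ and $\wb^\top=\Gb_L/\sqrt n$. Let $\Mb_l=\nabla_{\Gb_l}\bar f(\bar\xb)$. The $l$-th block of $\bphi_\xb(\zero)$ is $\frac12\big(\begin{smallmatrix}\Mb_l&\Mb_l\\-\Mb_l&-\Mb_l\end{smallmatrix}\big)$ for $l<L$, and the last block is $(\Mb_L,\Mb_L)/\sqrt2$. So the inner product in the lemma equals $\la\bphi_{\xb^i}(\zero),\bphi_{\xb^j}(\zero)\ra$.

The next lemma says that gradients barely move. It is proved in Section \ref{sec:stable}.

\begin{lemma}\label{lem:stable}
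If $m\ge\mathrm{poly}(L,U,1/\eps,\log(TK/\delta))$, then with probability at least $1-\delta$ we have $\|\bphi_\xb(\ub)-\bphi_\xb(\zero)\|\le\eps$ for all contexts $\xb$ and all $\|\ub\|\le U$.
\end{lemma}

We now fix the parameters and the good event. Let
\[
\Gamma=1+\log\det(\Ib+\bTheta/\lambda),\qquad \rho=\nu\sqrt{\Gamma+2\log(3/\delta)}+\sqrt\lambda S .
\]
Both $\rho$ and $\rho_t$ are at least $\sqrt\lambda S\ge1$. By Remark \ref{rem:basic},
\begin{equation}\label{eq:orders}
\Gamma=\tilde O(\tilde d),\qquad \rho\sqrt{T\Gamma}=\tilde O\Big(\big(\nu\tilde d+\sqrt{\lambda\tilde d}\,S\big)\sqrt T\Big).
\end{equation}
If $\rho>\sqrt T$, both theorems follow from $R_T\le T$. So assume $\rho\le\sqrt T$, and let $\cU$ be the ball of radius $U=2\sqrt{T/\lambda}$ about $\zero$. Then $\nu\le\sqrt T$ and $S\le U$. Set
\[
A=3U\sqrt{L+1}+1+\sqrt{2T\log(6T/\delta)},\qquad
\eps=\min\Big\{\frac{\lambda_0}{2TK},\ \frac1T,\ \frac\lambda{T^2},\ \frac{\lambda\sqrt\alpha}{TA},\ \frac1{4UT}\Big\}.
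\]
Both $U$ and $1/\eps$ are polynomially bounded in the parameters on which $m$ may depend. Apply Lemmas \ref{lem:arora} and \ref{lem:stable} with accuracy $\eps/(10L)$ and take a union bound. With probability $1-\delta/3$, for all $i,j$ and $\ub,\vb\in\cU$,
\begin{equation}\label{eq:net}
\|\bphi_{\xb^i}(\ub)-\bphi_{\xb^i}(\vb)\|\le\eps,\qquad
|\la\bphi_{\xb^i}(\ub),\bphi_{\xb^j}(\vb)\ra-\bTheta_{ij}|\le\eps .
\end{equation}
The stored vector $\bpsi_t$ is determined before $\xi_t$ is drawn. By Lemma \ref{lem:ay} and the sub-Gaussian tail bound, with probability $1-2\delta/3$, for all $t\le T$,
\begin{equation}\label{eq:noise}
\|\nb_t\|_{\Zb_t^{-1}}+\sqrt\lambda S\le\rho_t,\qquad |\xi_t|\le\sqrt{2T\log(6T/\delta)} .
\end{equation}
Let $\cE$ be the event that \eqref{eq:net} and \eqref{eq:noise} hold. The rest of the argument is deterministic. We first bound the regret of one round.

\begin{lemma}\label{lem:conf}
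On $\cE$ we have $\gamma_{T+1}\le\Gamma$, and round $t$ of batch $b$ has regret at most $2C\rho\|\bpsi_t\|_{\Zb_{t_b}^{-1}}+1/T$.
\end{lemma}

\begin{proof}
\emph{Linearization.} Let $\bPhi$ have columns $\bphi_{\xb^i}(\zero)$. By \eqref{eq:net}, $\bPhi^\top\bPhi\succeq\bTheta-TK\eps\Ib\succeq\Hb/2$. So $\ub^*=\bPhi(\bPhi^\top\bPhi)^{-1}\hb$ satisfies $\|\ub^*\|\le S$ and $h(\xb)=\la\bphi_\xb(\zero),\ub^*\ra$ for every context. Along a segment the network is continuous and piecewise polynomial, and the chain rule holds at all but finitely many points. Thus $F_\xb(\ub)=\int_0^1\la\bphi_\xb(z\ub),\ub\ra\,dz$, and \eqref{eq:net} gives
\begin{equation}\label{eq:lin}
|F_\xb(\ub)-h(\xb)-\la\bphi_\xb(\vb),\ub-\ub^*\ra|\le2\eps U\qquad(\ub,\vb\in\cU).
\end{equation}
It also gives $\|\bphi_\xb(\ub)\|^2\le L+1/T$ and $|F_\xb(\ub)|\le U\sqrt{L+1}$ on $\cU$.

\emph{The determinant.} Suppose that $\bpsi_1,\dots,\bpsi_{t-1}$ were evaluated at points of $\cU$. Their Gram matrix is at most $\bTheta'+T\eps\Ib$, where $\bTheta'$ is a principal submatrix of $\bTheta$. Hence
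\begin{equation}\label{eq:det}
\gamma_t\le\log\det(\Ib+\bTheta'/\lambda)+T\log(1+T\eps/\lambda)\le\Gamma .
\end{equation}

\emph{Training.} We show by induction on $b$ that
\begin{equation}\label{eq:claim}
\ub_b\in\cU,\qquad\|\ub_b-\ub^*\|_{\Zb_{t_b}}\le3\rho_{t_b}.
\end{equation}
Write $t=t_b$ and $\Zb=\Zb_t$. The claim for earlier batches gives $\rho_t\le\rho$ by \eqref{eq:det}, and $\|\Zb\|\le\lambda+(T-1)(L+1/T)\le1/\alpha$. By \eqref{eq:noise} and $\Zb\succeq\lambda\Ib$, the point $\hat\ub=(\Ib-\lambda\Zb^{-1})\ub^*+\Zb^{-1}\nb_t$ satisfies
\[
\|\hat\ub-\ub^*\|_\Zb\le\rho_t,\qquad\sqrt\lambda\|\hat\ub\|\le\rho_t .
\]
The gradient of the loss at $\ub$ is exactly $\Zb(\ub-\hat\ub)+\eb(\ub)$, where
\[
\eb(\ub)=\sum_{\tau<t}\big(F_{\xb_\tau}(\ub)-r_\tau\big)\big(\bphi_{\xb_\tau}(\ub)-\bpsi_\tau\big)
+\sum_{\tau<t}\big(F_{\xb_\tau}(\ub)-h(\xb_\tau)-\la\bpsi_\tau,\ub-\ub^*\ra\big)\bpsi_\tau .
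\]
By \eqref{eq:net}--\eqref{eq:lin}, $\|\eb(\ub)\|\le TA\eps\le\lambda\sqrt\alpha$ on $\cU$. Solving the recursion for the iterates gives
\[
\ub^{(j)}=\hat\ub-(\Ib-\alpha\Zb)^j\hat\ub-\pb_j,\qquad
\pb_j=\alpha\sum_{i<j}(\Ib-\alpha\Zb)^{j-1-i}\eb(\ub^{(i)}).
\]
Here $\zero\preceq\Ib-\alpha\Zb\preceq(1-\alpha\lambda)\Ib$. If the iterates before $j$ lie in $\cU$, a geometric series gives $\|\pb_j\|\le\sqrt\alpha$, and so $\|\ub^{(j)}\|\le\|\hat\ub\|+\sqrt\alpha\le(\rho+1)/\sqrt\lambda\le U$. Thus all iterates lie in $\cU$, and $\|\pb_J\|_\Zb\le1$. Since $J\ge\max\{1,TL/\lambda\}\ge1/(2\alpha\lambda)$, each eigenvalue $z$ of $\Zb$ has $z(1-\alpha z)^{2J}\le ze^{-z/\lambda}\le\lambda$. Therefore
\[
\|\ub^{(J)}-\ub^*\|_\Zb\le\|\hat\ub-\ub^*\|_\Zb+\sqrt\lambda\|\hat\ub\|+1\le3\rho_t .
\]
This proves \eqref{eq:claim}, and \eqref{eq:det} now holds up to $t=T+1$.

\emph{Optimism.} By \eqref{eq:lin} and \eqref{eq:claim}, every context satisfies
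\[
|F_\xb(\ub_b)-h(\xb)|\le\beta_{t_b}\|\bphi_\xb(\ub_b)\|_{\Zb_{t_b}^{-1}}+2\eps U .
\]
Apply this to the best context of a round $t$ of the batch and to the chosen one, whose score is at least as large. The regret of the round is at most $2\beta_{t_b}\|\bpsi_t\|_{\Zb_{t_b}^{-1}}+4\eps U$.
\end{proof}

The last lemma sums these bounds over an arbitrary grid.

\begin{lemma}\label{lem:batch}
Let $Q\ge e$, and call round $t$ of batch $b$ \emph{stale} if $\det\Zb_{t+1}>Q\det\Zb_{t_b}$. On $\cE$, at most $\Gamma$ batches contain a stale round, and
\[
R_T\le\#\{\text{stale rounds}\}+2C\rho\sqrt{QT\Gamma}+1 .
\]
\end{lemma}

\begin{proof}
The sequence $\gamma_t$ rises from $0$ to at most $\Gamma$, and it gains more than $1$ in a batch with a stale round. This proves the first claim. The non-stale rounds of batch $b$ form an interval $[t_b,t)$ with $y_b:=\gamma_t-\gamma_{t_b}\le\log Q$. Since $1+\tr\Mb\le\det(\Ib+\Mb)$ for $\Mb\succeq\zero$,
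\[
1+\sum_{t_b\le\tau<t}\|\bpsi_\tau\|^2_{\Zb_{t_b}^{-1}}\le\det\big(\Zb_{t_b}^{-1/2}\Zb_t\Zb_{t_b}^{-1/2}\big)=e^{y_b}\le1+Qy_b .
\]
As $\sum_by_b\le\Gamma$, the squared widths of all non-stale rounds sum to at most $Q\Gamma$. Use Lemma \ref{lem:conf} and Cauchy--Schwarz on these rounds, and charge $1$ for each stale round.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Take $Q=e$. A batch has at most $T/B$ rounds, so at most $\Gamma T/B$ rounds are stale. Lemma \ref{lem:batch} and \eqref{eq:orders} give the bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adaptive}}

Take $Q=\max\{e,q,e^\Gamma/q^B\}$, which is at most $e\max\{q,(1+TK/\lambda)^{\hat d}/q^B\}$. A stale round in a batch $b<B$ ends that batch. Batch $B$ has no stale round, because $\gamma_{t_B}\ge B\log q$ and $\gamma_{T+1}\le\Gamma$. So at most $\min\{T,\Gamma\}\le\sqrt{T\Gamma}$ rounds are stale. Lemma \ref{lem:batch} and \eqref{eq:orders} give the bound. \qed

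\subsection{Proof of Lemma \ref{lem:stable}}\label{sec:stable}

Fix a context $\xb$. At initialization, put $\ab_0=\xb$, $\bb_L=1$ and, for $1\le l<L$,
\[
\zb_l=\Wb_l\ab_{l-1},\quad \Db_l=\diag(\sigma'(\zb_l)),\quad \ab_l=\Db_l\zb_l,\quad
\cb_l=\Wb_{l+1}^\top\bb_{l+1},\quad \bb_l=\Db_l\cb_l .
\]
The $l$-th block of $\bphi_\xb(\zero)$ is $\bb_l\ab_{l-1}^\top$. For $1\le k<l\le L$ let $\Pb_{l,k}=\Wb_l\Db_{l-1}\Wb_{l-1}\cdots\Db_{k+1}\Wb_{k+1}$, so that $\Pb_{k+1,k}=\Wb_{k+1}$ and $\cb_k=\Pb_{L,k}^\top$. Set
\[
s=\lceil m^{5/6}\rceil,\qquad N=\lceil m^{1/6}\rceil,\qquad\mu=m^{-1/16}.
\]
All comparisons between powers of $m$ below hold once $m\ge\mathrm{poly}(L,U)$.

\paragraph{Initialization.} We claim that, with probability at least $1-e^{-\sqrt m}$,
\begin{itemize}
\item[(a)] $1/2\le\|\ab_l\|\le2$ for all $l<L$;
\item[(b)] any $s$ coordinates of any $\zb_l$ have Euclidean norm at least $m^{-1/4}/12$;
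\item[(c)] any submatrix of any $\Pb_{l,k}$ with at most $s$ rows and $s$ columns has norm at most $\mu$.
\end{itemize}
Condition on the layers below $l<L$, with $\ab_{l-1}\ne\zero$, and let $\vb$ be determined by them. Negating a row of $\bar\Wb_l$ switches its gate almost surely, so $\EE\|\Db_l\Wb_l\vb\|^2=\|\vb\|^2$. Bernstein's inequality on each half shows that $\|\Db_l\Wb_l\vb\|^2$ lies within a factor $1\pm1/L$ of $\|\vb\|^2$, except with probability $4e^{-cm/L^2}$ for an absolute $c>0$. Iterating from $\xb$ gives (a).

Given $\|\ab_{l-1}\|\ge1/2$, each half of $\zb_l$ has independent centered Gaussian entries of variance at least $1/(2m)$. An entry has size at most $m^{-2/3}/8$ with probability at most $m^{-1/6}/4$. By Hoeffding's inequality, $\zb_l$ has at most $s/2$ such entries, except with probability $e^{-s^2/(16m)}$. This gives (b).

For fixed unit vectors $\vb$ and $\vb'$, the same iteration gives $\Pb_{l,k}\vb=\Wb_l\yb$ with $\|\yb\|\le2$ and $\yb$ independent of $\Wb_l$. Given such a $\yb$, the variable $\la\vb',\Wb_l\yb\ra$ is centered Gaussian with variance at most $16/m$. So $|\la\vb',\Pb_{l,k}\vb\ra|\le\mu/2$, except with probability $O(L)e^{-cm/L^2}+2e^{-m^{7/8}/128}$. Take $1/4$-nets of the unit spheres on all supports of size $s$. There are at most $(9m)^{2s}=e^{O(m^{5/6}\log m)}$ pairs of net points, and a union bound gives (c).

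Let $\|\vb\|_{(s)}$ be the largest Euclidean norm of $s$ coordinates of $\vb\in\RR^m$. Split the coordinates into $N$ groups of size at most $s$. For $\Pb=\Pb_{l,k}$ or $\Pb_{l,k}^\top$ with $l<L$, (c) yields
\begin{equation}\label{eq:sparse}
\|\vb\|\le\sqrt N\|\vb\|_{(s)},\qquad
\|\Pb\vb\|_{(s)}\le\sqrt N\|\vb\|,\qquad
\|\Pb\vb\|_{(s)}\le\mu\|\vb\|\ \text{ for $s$-sparse }\vb .
\end{equation}
Now take any $\|\ub\|\le U$. The weights become $\Wb_l+\Eb_l$ with $\|\Eb_l\|\le U/\sqrt m$. We mark the new quantities by primes and write $\Delta$ for new minus old.

\paragraph{Forward pass.} Unrolling $\Delta\ab_k=\Db_k\Delta\zb_k+\Delta\Db_k\zb_k'$ gives
\[
\Delta\zb_l=\Eb_l\ab'_{l-1}+\sum_{1\le k<l}\Pb_{l,k}\big(\Db_k\Eb_k\ab'_{k-1}+\Delta\Db_k\zb'_k\big).
\]
We show by induction on $l<L$ that $\|\Delta\zb_l\|_{(s)}\le\kappa:=6LU\sqrt{N/m}=O(LUm^{-5/12})$. Suppose this holds at each $k<l$. Then $\|\Delta\ab_k\|\le\|\Delta\zb_k\|\le\sqrt N\kappa\le1$, so $\|\ab_k'\|\le3$. Where a gate changes, the entries of $\zb_k$ and $\zb_k'$ are both bounded in size by that of $\Delta\zb_k$. Since $\kappa<m^{-1/4}/12$, (b) shows that fewer than $s$ gates change in layer $k$. Hence $\Delta\Db_k\zb'_k$ is $s$-sparse with norm at most $\kappa$, and \eqref{eq:sparse} gives
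\[
\|\Delta\zb_l\|_{(s)}\le3LU\sqrt{N/m}+L\mu\kappa\le\kappa .
\]

\paragraph{Backward pass.} Unrolling $\Delta\bb_k=\Db_k\Delta\cb_k+\Delta\Db_k\cb'_k$ gives
\[
\Delta\cb_l=\Eb_{l+1}^\top\bb'_{l+1}+\sum_{l<k<L}\Pb_{k,l}^\top\big(\Db_k\Eb_{k+1}^\top\bb'_{k+1}+\Delta\Db_k\cb'_k\big).
\]
We show by downward induction that $\|\Delta\cb_l\|_{(s)}\le3L\mu^2$. Suppose this holds at each $k$ with $l<k<L$. Since $\|\cb_k\|_{(s)}\le\mu$ by (c), we get $\|\cb'_k\|_{(s)}\le2\mu$. So $\Delta\Db_k\cb'_k$ is $s$-sparse with norm at most $2\mu$, and $\|\bb'_k\|\le\sqrt N$. The last bound also holds for $k=L$. By \eqref{eq:sparse},
\[
\|\Delta\cb_l\|_{(s)}\le LUN/\sqrt m+2L\mu^2\le3L\mu^2 .
\]

Combining the two passes, the $l$-th block of the gradient changes in Frobenius norm by at most
\[
\|\Delta\bb_l\|\,\|\ab_{l-1}\|+\|\bb'_l\|\,\|\Delta\ab_{l-1}\|
\le2\big(3L\mu^2\sqrt N+2\mu\big)+N\kappa=O\big(Lm^{-1/24}+LUm^{-1/4}\big).
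\]
Summing over the $L$ blocks and taking a union bound over the $TK$ contexts proves the lemma. \qed

\section{Conclusions}

The regret of BatchNeuralUCB can be analyzed in the covariance matrix that the algorithm already maintains. The width of the network enters only through \eqref{eq:net}, and the batch scheme only through the number of stale rounds. The proof also shows that $\lceil TL/\lambda\rceil$ gradient steps suffice and that the bonus needs no term for optimization error.

\appendix

\section{More on the Normalization}\label{app}

This appendix is not used in the proofs. It shows that under Assumption \ref{ass:init}, the exponent $\hat d$ in Theorem \ref{thm:adaptive} cannot be replaced by $\tilde d$.

\paragraph{The instance.} Take $L=K=2$, standard Gaussian noise, $\delta=0.1$ and $q=e$. For large $n$, let $k=\lambda=\lceil\log^2n\rceil$ and $T=(k+1)n$. Choose orthonormal vectors $\vb_0,\dots,\vb_k,\vb_+,\vb_-$, each with equal halves. On them $\Hb$ has diagonal $3/2$, $\bTheta$ has diagonal $2$, and both have off-diagonal entries $1/\pi$.

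There are $k+1$ phases of $n$ rounds. Phase $j\le k$ offers $\vb_j$ and $\vb_0$, and the last phase offers $\vb_+$ and $\vb_-$. Let $h_\pm$ be the minimum-norm interpolant, for the kernel $\Hb$, of the value $3/4$ on $\vb_1,\dots,\vb_k,\vb_\pm$ and the value $1/4$ on $\vb_0,\vb_\mp$. Its squared kernel norm is at most $(k+3)/2$, so $S=\sqrt{k+3}$ is admissible.

Perturb the contexts slightly, keeping their form, so that no two are parallel. Then $\Hb\succ\zero$ \citep[Theorem 3.1]{du}, and $h_\pm$ stays in $[0,1]$ on the contexts; we clip it elsewhere. By continuity, the estimates below hold for a small enough perturbation. Up to a bounded number of rank-one terms, the unperturbed $\Hb$ consists of $k$ constant blocks of size $n$. We therefore set
\[
B=\lceil\log\det(\Ib+\Hb/\lambda)\rceil=k\log\frac{(3/2-1/\pi)n}{\lambda}+O(\log n).
\]
Since $\tilde d=O(k)$, the bound with exponent $\tilde d$ would give $R_T=\tilde O(\sqrt T)=o(n)$ with probability $0.9$, under both $h_+$ and $h_-$.

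\paragraph{The contradiction.} With probability at least $0.8$, this bound and $\cE$ both hold. Each $\vb_j$ with $1\le j\le k$ is then played at least $0.9n$ times. The comparison in \eqref{eq:det} also works in reverse, and gives, for large $n$,
\[
\gamma_{kn+1}\ge k\log\frac{0.9(2-1/\pi)n}{\lambda}-2\ge B+k/5 .
\]
One round raises $\gamma_t$ by at most $3/\lambda$. So batches $0,\dots,B-1$ together raise it by at most $B(1+3/\lambda)=B+O(\log n)$. Hence the last update occurs by round $kn$. The same is true if only $B-1$ updates are allowed.

Let $\mathcal A_\pm$ be the event that the updates are exhausted by round $kn$ and the resulting policy picks $\vb_\pm$ in more than half of the last phase. These two events are disjoint, and they are determined by $\btheta_0$ and the first $kn$ rewards. We have shown that $\mathcal A_\pm$ has probability at least $0.8$ under $h_\pm$. But $h_+$ and $h_-$ agree on $\vb_0,\dots,\vb_k$. For a small enough perturbation, the two laws of these data are within $0.1$ in total variation, whatever the width. Under $h_+$ the two disjoint events then have total probability at least $1.5$, which is impossible.

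\end{document}
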